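# Constraint Qualifications in Maximization Problems: A Linking Criterion

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Arrow and Uzawa [5] proved three results on maximization subject to $g(x)\ge0$. A qualification stated in terms of feasible paths justifies the Lagrange method. The qualification is necessary when the constraint set is convex. It holds when the functions $g^j$, $j\in E'$, are convex, where $E'$ indexes the effective constraints whose gradients take part in a nonnegative linear dependence.

The first two results were completed by Guignard [12] and by Gould and Tolle [11]. Their necessary and sufficient condition, however, presupposes knowledge of the tangent cone of the constraint set. The third result does not, and it has had many successors. Among them are quasinormality [7, 14], constant rank of the subspace component [3], and the separation condition of [2], all of which imply a local error bound for smooth data. Another is the cone-continuity property [4]. These conditions are only sufficient. Hurwicz and Richter [16] obtained minimal qualifications among those that use only the Jacobian.

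The present paper replaces the convexity in the third result by an exact condition on the values of $g^{E'}$. We consider constraints that are continuous near the given point and differentiable at it, and whose linearization admits a nonzero direction. Suppose that the Jacobian is known, and that $g^{E'}$ takes its values in a semialgebraic cone $R$ containing the range of its derivative. Theorem 3 shows that *the Lagrange method is valid for all such constraints if and only if the unit sphere of that range cannot be contracted within $R$ without meeting the nonnegative orthant*.

Theorem 2 gives a local version for every star-shaped or semialgebraic set $R$. Both theorems rest on a Linking Qualification, whose sufficiency is Theorem 1. As an application, we determine exactly which restrictions on the simultaneous violation of the constraints in $E'$ guarantee multipliers; quasinormality is one such restriction. No algorithm decides this question, even for three variables.

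Section 4 shows that the Linking Qualification follows from the convexity hypothesis of [5] and from quasinormality. For $C^1$ constraints it follows from a local error bound and also from cone-continuity. It holds as well under a new counting condition, which covers polynomial systems for which all of these fail.

The use of Brouwer's theorem to dispense with continuous derivatives follows Halkin [13]. Working in the space of constraint values is the viewpoint of image space analysis [10]. Extension problems were used by Franek and Krčál [9] to study robust solvability of equations and its undecidability. To our knowledge, Theorems 2 and 3 are new.

## 2. Definitions and Preliminary Lemmas

Take the point under study to be the origin of $\mathbb R^n$. Throughout, $g=(g^1,\dots,g^m)$ is continuous near $0$ and differentiable at $0$, with Jacobian $J$. Ineffective constraints are discarded, so that $g(0)=0$. An equation is written as two inequalities. Put

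$$C=\{x:g(x)\ge0\},\qquad K=\{\xi:J\xi\ge0\}.$$

A *tangent direction* is a limit of vectors $x_k/t_k$ with $x_k\in C$ and $t_k\downarrow0$. The tangent directions form a closed subcone of $K$. *Abadie's condition* [1] says that they fill $K$.

As in [5], let

$$E'=\{j:\ \lambda J=0\text{ for some }\lambda\ge0\text{ with }\lambda_j>0\}.$$

Write $G=g^{E'}$, and let $A$ be its Jacobian at $0$. Put

$$L=\ker A,\qquad W=L^\perp,\qquad r=\dim W=\operatorname{rank}A.$$

In the notation $x=u+v$ we always mean $u\in L$ and $v\in W$. The nonnegative orthants of $\mathbb R^m$ and $\mathbb R^{E'}$ are $P$ and $P'$. For a vector $y$, let $y^-$ have components $\max(-y_j,0)$. The *violation vector* is $w(x)=G(x)^-$. The combination $w(x)A$ of the rows of $A$ lies in $W$. Finally, let

$$K^\circ=\{\xi\in L:\ J_j\xi>0\text{ for all }j\notin E'\}.$$

The first lemma is essentially contained in the proof of Theorem 3 of [5].

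**Lemma 1.** *We have $K\subset L$, and $K^\circ$ is dense in $K$. There is $c>0$ such that*

$$|(Av)^-|\ge c|v|\qquad(v\in W).\tag{1}$$

*Proof:* Adding vectors $\lambda$ from the definition of $E'$ gives a dependence among the rows of $A$ with all coefficients positive. Hence $Ax\ge0$ implies $Ax=0$. This gives $K\subset L$ and, by compactness of the unit sphere, (1).

For $j\notin E'$, Farkas' lemma gives $\xi^j\in K$ with $J_j\xi^j>0$. Then $\xi+\alpha\sum_j\xi^j\in K^\circ$ for all $\xi\in K$ and $\alpha>0$. Q.E.D.

**Lemma 2.** *Let $\varepsilon>0$. If $x=u+v\ne0$ is sufficiently small and $|v|\ge\varepsilon|u|$, then $w(x)Av<0$.*

*Proof:* For these points, $G(x)-Av=o(|v|)$. The map $y\mapsto y^-$ is nonexpansive, and $y^-\cdot y=-|y^-|^2$. By (1),

$$w(x)Av\le-c^2|v|^2+|G(x)-Av|\,|Av|<0.$$

Q.E.D.

In particular, $G(v)\notin P'$ for small nonzero $v\in W$, and

$$|v|=o(|u|)\quad\text{as }x\to0\text{ through points with }w(x)A=0.\tag{2}$$

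These points include all points of $C$.

Let $B_\delta$ and $S_\delta$ be the closed ball and the sphere of radius $\delta$ about $0$ in $W$. A continuous map $S_\delta\to Y$ is *essential in $Y$* if it has no continuous extension $B_\delta\to Y$. This depends only on its homotopy class. When $r=0$ the sphere is empty, and the condition means that $Y$ is empty. We use Brouwer's theorem in the following form:

(B) A continuous map $\Phi:B_\delta\to W$ with $\Phi(v)\cdot v<0$ on $S_\delta$ has a zero.

A *guide* with direction $\xi\in L\setminus\{0\}$ is a continuous curve $\psi(\theta)\in L$, defined for small $\theta\ge0$, with $\psi(\theta)=\theta\xi+o(\theta)$. It need not lie in $C$. Its *tube* is

$$Z_\delta=\{\psi(\theta)+v:\ 0\le\theta\le\delta,\ v\in B_\delta\}.$$

We call $\xi$ *linked* if, for some guide and all small $\delta>0$, the map $g|S_\delta$ is essential in $g(Z_\delta)\setminus P$. The *Linking Qualification* is:

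(LQ) $K$ lies in the closed convex cone generated by $0$ and the linked directions.

It holds trivially if $K=\{0\}$.

**Lemma 3.** *Every linked direction is a tangent direction.*

*Proof:* Fix a small $\delta$ for which $g|S_\delta$ is essential and $B_\delta\cap C=\{0\}$. By compactness there is $\theta_0\in(0,\delta]$ such that $\psi(\theta)+S_\delta$ misses $C$ for all $\theta\le\theta_0$.

Suppose that $\psi(\theta)+B_\delta$ misses $C$ for some $\theta\le\theta_0$. Then

$$F(v)=\begin{cases}g\big(\psi(\theta)+2v\big),&|v|\le\delta/2,\\ g\big(\psi(2\theta(1-|v|/\delta))+\delta v/|v|\big),&\delta/2\le|v|\le\delta\end{cases}$$

extends $g|S_\delta$ within $g(Z_\delta)\setminus P$, a contradiction.

Thus for each $\theta\le\theta_0$ there is $v(\theta)\in B_\delta$ with $\psi(\theta)+v(\theta)\in C$. Every limit point of $v(\theta)$ as $\theta\to0$ lies in $B_\delta\cap C$, so $v(\theta)\to0$. By (2), $v(\theta)=o(\theta)$. Q.E.D.

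For directions in $K^\circ$ it is enough to examine $G$.

**Lemma 4.** *Let $\xi\in K^\circ\setminus\{0\}$ and $\psi(\theta)=\theta\xi$.*

*(a) For small $\delta$, every $x\in Z_\delta$ with $w(x)A=0$ satisfies $g^j(x)\ge0$ for all $j\notin E'$.*

*(b) If $G|S_\delta$ is essential in $G(Z_\delta)\setminus P'$ for all small $\delta$, then $\xi$ is linked.*

*Proof:* By (2), the points in (a) have the form $\theta\xi+o(\theta)$. Hence $g^j(x)=\theta J_j\xi+o(\theta)\ge0$.

In particular, on $Z_\delta$ the inequality $G(x)\ge0$ implies $g(x)\ge0$. The coordinate projection onto $\mathbb R^{E'}$ therefore maps $g(Z_\delta)\setminus P$ into $G(Z_\delta)\setminus P'$. It carries any extension of $g|S_\delta$ to an extension of $G|S_\delta$, which proves (b). Q.E.D.

## 3. Lagrange Regularity and the Linking Qualification

We call $g$ *Lagrange regular* if, whenever $f$ is differentiable at $0$ and has a local maximum on $C$ there,

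$$f_x(0)+\lambda J=0\quad\text{for some }\lambda\ge0.\tag{3}$$

**Theorem 1.** *Condition (LQ) implies Lagrange regularity.*

*Proof:* By Lemma 3, $f_x(0)\xi\le0$ for every linked $\xi$. By (LQ), this inequality extends to $K$. Farkas' lemma gives (3). Q.E.D.

For a set $R\subset\mathbb R^{E'}$, let $\mathcal G(J,R)$ be the class of all $g$ as in Section 2 that have Jacobian $J$ and satisfy $G(x)\in R$ near $0$. Put

$$R_\eta=\{y\in R\setminus P':\ |y|<\eta\}.$$

If $R$ is star-shaped about $0$ or semialgebraic, there are $\eta>0$ and a continuous map $h$ with

$$h:(0,1]\times R_\eta\to R_\eta,\qquad h(1,y)=y,\qquad |h(t,y)|=t|y|.\tag{4}$$

In the first case take $h(t,y)=ty$. In the second, apply the local conic structure theorem ([8], Theorem 9.3.6) to $(R\setminus P')\cup\{0\}$. Within a small ball, this set is the image of a truncated cone under a norm-preserving homeomorphism $\chi$ of the ball. Take $h(t,y)=\chi(t\chi^{-1}(y))$. If $0$ is isolated in that set, (4) is vacuous for small $\eta$.

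**Theorem 2.** *Let $K\ne\{0\}$, let $R$ be star-shaped about $0$ or semialgebraic, and let $g\in\mathcal G(J,R)$. The following are equivalent.*

*(i) For some $\eta>0$ and all small $\delta$, the map $G|S_\delta$ is essential in $R_\eta$.*

*(ii) Every member of $\mathcal G(J,R)$ that agrees with $g$ on $W$ near $0$ satisfies (LQ) and Abadie's condition.*

*(iii) Every such member is Lagrange regular.*

*The implications (i) ⇒ (ii) ⇒ (iii) hold for an arbitrary set $R$.*

*Proof:* Assume (i). It depends only on $G|W$, so it suffices to prove the conclusion of (ii) for $g$ itself. Let $\xi\in K^\circ\setminus\{0\}$, with the guide $\theta\xi$. For small $\delta$ we have $G(Z_\delta)\setminus P'\subset R_\eta$, so $\xi$ is linked by Lemma 4. These directions are dense in $K$. This gives (LQ) and, by Lemma 3, Abadie's condition. Theorem 1 gives (ii) ⇒ (iii).

Now suppose that (i) fails, and take $\eta$ and $h$ from (4). There is $\delta\in(0,1)$ with the following properties:

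- $G(v)\in R_\eta$ for $v\in B_\delta\setminus\{0\}$;
- $|G(v)|\le M|v|$ on $B_\delta$, for a constant $M\ge\eta$;
- $G|S_\delta$ has a continuous extension $F:B_\delta\to R_\eta$.

For $0<t<\delta$ and $v\in B_\delta$, write $s=|v|$ and, if $v\neq0$, $e=v/s$. Define

$$G_t(v)=\begin{cases}h\big(t,F(3\delta v/t)\big),&0\le s\le t/3,\\ h\big(t,G(\rho e)\big),&t/3\le s\le2t/3,\\ h\big(\tau,G(te)\big),&2t/3\le s\le t,\\ G(v),&t\le s\le\delta.\end{cases}\tag{5}$$

In the second line, $\rho$ decreases linearly in $s$ from $\delta$ to $t$. In the third, $\tau$ increases linearly in $s$ from $t$ to $1$.

The formulas agree at the junctions. So $G_t(v)$ is continuous in $(t,v)$, and it takes its values in $R_\eta$. For $s\le t$, both $|G_t(v)|$ and $|G(v)|$ are at most $Mt$. Hence

$$|G_t(v)-G(v)|\le2Mt\qquad(v\in B_\delta).\tag{6}$$

Put $G_0=G|B_\delta$ and, near the origin,

$$\tilde G(u+v)=G_{|u|^2}(v).$$

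By (6), $\tilde G$ is continuous, and

$$\tilde G(x)=G(v)+O(|u|^2)=Ax+o(|x|).$$

Replace $G$ by $\tilde G$ and keep the other constraints. The resulting $\tilde g$ belongs to $\mathcal G(J,R)$ and agrees with $g$ on $W$. Since $\tilde G(x)\notin P'$ for $x\ne0$, its only feasible point is $0$.

Take $\xi\in K\setminus\{0\}$ and $f(x)=\xi\cdot x$. Then $f$ has a constrained maximum at $0$, but (3) would give $|\xi|^2=-\lambda J\xi\le0$. Thus (iii) fails. Q.E.D.

For cones, the criterion involves only $A$ and $R$.

**Theorem 3.** *Let $K\ne\{0\}$, and let $R$ be a semialgebraic cone containing the range of $A$. Every member of $\mathcal G(J,R)$ is Lagrange regular if and only if*

$$A|S_1\text{ is essential in }R\setminus P'.\tag{7}$$

*In that case every member satisfies (LQ) and Abadie's condition. If (7) fails and $R+P'\subset R$, then some member that is not Lagrange regular is $C^\infty$ off the origin, and hence differentiable throughout a neighborhood of it.*

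*Proof:* The semialgebraic set $Y=R\setminus P'$ is locally contractible, by the local conic structure theorem. A locally contractible subset of a Euclidean space is an absolute neighborhood retract. Consequently, a continuous map of a compact space into $Y$ is homotopic in $Y$ to every continuous map into $Y$ that is uniformly close enough to it ([15], Chapters IV and V).

Assume (7), and let $g\in\mathcal G(J,R)$. For small $\delta$, the maps $v\mapsto G(\delta v)/\delta$ take $S_1$ into $Y$. They converge uniformly to $A|S_1$, so they are essential for small $\delta$. Since $Y$ is invariant under positive dilations, $G|S_\delta$ is essential in $Y$. Thus condition (i) of Theorem 2 holds.

Conversely, suppose that $F:B_1\to Y$ extends $A|S_1$. For each $\eta$ and all small $\delta$, the map $\delta F(v/\delta)$ extends $A|S_\delta$ within $R_\eta$. So (i) fails for the linear member $g(x)=Jx$. The proof of Theorem 2 gives a member $\tilde g$ whose only feasible point is $0$, and it is not Lagrange regular.

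Suppose also that $R+P'\subset R$. Off the origin, the function

$$a(x)=\min\Big(|x|^2,\ \tfrac12\max_j\big(-\tilde G^j(x)\big)\Big)$$

is positive and continuous. By a partition of unity, choose $C^\infty$ functions there lying between $\tilde G^j$ and $\tilde G^j+a$, and extend them by $0$ at the origin. Take the constraints outside $E'$ to be linear. The new system belongs to $\mathcal G(J,R)$, and $0$ is still its only feasible point. Q.E.D.

A *violation table* is a family $\Sigma$ of subsets of $E'$ that is closed under taking subsets and contains every set $\{j\in E':A_jv<0\}$, $v\in W$. We say that $g$ *obeys* $\Sigma$ if $\{j\in E':g^j(x)<0\}\in\Sigma$ for all $x$ near $0$. Let $|\Sigma|$ be the polyhedron of probability vectors whose supports belong to $\Sigma$. Put

$$\pi(y)=y^-\Big/\sum_jy_j^-\qquad(y\notin P').$$

**Corollary 1.** *Let $K\ne\{0\}$. Every differentiable $g$ with Jacobian $J$ that obeys $\Sigma$ is Lagrange regular if and only if $\pi\circ A:S_1\to|\Sigma|$ is essential.*

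*Proof:* Let $R$ consist of the vectors whose set of negative coordinates belongs to $\Sigma$. It is a semialgebraic cone containing the range of $A$, and $R+P'\subset R$.

The map $\pi:R\setminus P'\to|\Sigma|$ is a homotopy equivalence, with homotopy inverse $z\mapsto-z$. Indeed, $\pi(-z)=z$, and the set of negative coordinates is constant on the segment from $y$ to $-\pi(y)$. Apply Theorem 3. Q.E.D.

When $\Sigma$ contains all subsets of $E'$, only the Jacobian is known, as in [16], and the criterion says that $E'$ is empty. For general tables it cannot be reduced to a finite computation.

**Corollary 2.** *No algorithm decides, given an integer matrix $J$ with three columns and a violation table $\Sigma$, whether every differentiable $g$ with Jacobian $J$ that obeys $\Sigma$ is Lagrange regular.*

*Proof:* In coordinates $(u,v_1,v_2)$, let the first three rows of $J$ be the forms $v_1$, $v_2$ and $-v_1-v_2$. Let the other rows be zero. Then $E'$ contains every index, and $K$ is the $u$-axis. Any finite simplicial complex containing the edges $12$, $23$ and $31$ is a violation table.

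The map $\pi\circ A$ takes $S_1$ into this circuit. The map $z\mapsto zA$ identifies the circuit with a triangle surrounding $0$ in $W$, and $\pi(Av)Av<0$. So $\pi\circ A$ has degree $\pm1$ as a map into the circuit. By Corollary 1, the property in question holds exactly when the circuit is not null-homotopic in $|\Sigma|$.

Given a finite group presentation and a word, triangulate the presentation complex and attach the mapping cylinder of a loop representing the word. Triangulate the cylinder so that its free end has three edges. The construction is effective, and that end is null-homotopic exactly when the word is trivial. An algorithm would therefore solve the word problem for finitely presented groups, contrary to the Novikov–Boone theorem (see [18]). Q.E.D.

Take for $|\Sigma|$ a torus with the open triangle $123$ removed. The circuit is null-homologous but not null-homotopic. Homotopy therefore cannot be replaced by homology in (7).

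## 4. Sufficient Conditions for the Linking Qualification

**Theorem 4.** *Let $\xi\in K^\circ\setminus\{0\}$ and $\psi(\theta)=\theta\xi$. Suppose that for some $\delta>0$ the set*

$$D_\delta=\big\{w(x)A/|w(x)|:\ x\in Z_\delta,\ w(x)\ne0\big\}$$

*is not a neighborhood of $0$ in $W$. Then $\xi$ is linked. If this holds for every such $\xi$, then (LQ) holds.*

*Proof:* The hypothesis persists as $\delta$ decreases. Let $\delta$ be small, and suppose that $F:B_\delta\to G(Z_\delta)\setminus P'$ extends $G|S_\delta$. The continuous map

$$\Phi(v)=F(v)^-A/|F(v)^-|$$

takes its values in $D_\delta$. By Lemma 2, $\Phi(v)\cdot v<0$ on $S_\delta$. By compactness, the same inequality holds for $\Phi-z$ whenever $z\in W$ is small. By (B), every such $z$ belongs to $D_\delta$, a contradiction. Lemmas 4 and 1 complete the proof. Q.E.D.

The system is *quasinormal* [14] if there is no nonzero $\lambda\ge0$ with $\lambda J=0$ for which some sequence $x_k\to0$ satisfies $g^j(x_k)<0$ whenever $\lambda_j>0$.

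**Corollary 3.** *Quasinormality implies (LQ). In particular, so does the hypothesis of [5], Theorem 3, that $g^j$ is convex for $j\in E'$.*

*Proof:* If $0\in D_\delta$ for all $\delta$, there are points $x_k\to0$ with $w(x_k)\ne0$ and $w(x_k)A=0$. Pass to a subsequence on which the support of $w(x_k)$ is constant. Any one of these vectors, extended by zeros, contradicts quasinormality. So Theorem 4 applies.

In the convex case, every $\lambda\ge0$ with $\lambda J=0$ is supported in $E'$, and hence $\lambda g(x)\ge\lambda Jx=0$. The system is therefore quasinormal. Q.E.D.

**Corollary 4.** *If $G$ is $C^1$ and the error bound $\operatorname{dist}(x,C)\le\kappa|g(x)^-|$ holds near $0$ for some $\kappa>0$, then (LQ) holds.*

*Proof:* In the setting of Theorem 4, suppose that $x\in Z_\delta$ has $w=w(x)\ne0$ and $wA=0$. By Lemma 4(a), $|g(x)^-|=|w|$. A nearest point $p\in C$ therefore satisfies $|x-p|\le\kappa|w|$, and also $|p|\le2|x|$. For small $\delta$,

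$$|G(x)-G(p)-A(x-p)|\le\frac{|x-p|}{2\kappa}\le\frac{|w|}2.$$

Since $wG(p)\ge0$ and $wA=0$, we obtain $-|w|^2=wG(x)\ge-|w|^2/2$, which is impossible. Thus $0\notin D_\delta$. Q.E.D.

**Corollary 5** (counting condition). *If no point near $0$ violates more than $r$ of the constraints in $E'$, then (LQ) holds.*

*Proof:* If $r=0$, then $D_\delta$ is empty. Otherwise the vectors $w/|w|$ lie in finitely many spheres of dimension $r-1$. Their linear images have measure zero in the $r$-dimensional space $W$, so Theorem 4 applies. Q.E.D.

Corollary 5 covers nonlinear equations with independent gradients, which Theorem 3 of [5] leaves aside. It also covers the system

$$g(u,v)=(v+u^2,\ -v+u^2,\ 4v^2-u^4),$$

for which $r=1$ and no two constraints are violated together. At $(u,0)$ the violation is $u^4$, while the distance to $C$ is of order $u^2$. So there is no error bound. Quasinormality fails with $\lambda=(0,0,1)$. The third gradient at $(u,0)$ is $(-4u^3,0)$, so cone-continuity, defined below, fails too.

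The next theorem serves to compare (LQ) with conditions that produce feasible paths.

**Theorem 5.** *Let $G$ be $C^1$. Let $\varphi(\theta)=\theta\xi+o(\theta)$, with $\xi\ne0$, be a continuous path in $C$ along which each component of $G$ is nondecreasing. Then $\xi$ is linked.*

*Proof:* Since $\xi\in K\subset L$, the $L$-component $\psi$ of $\varphi$ is a guide. For a point $x=\psi(\theta)+v$ of its tube, call $d=x-\varphi(\theta)\in W$ a *displacement* of the value $g(x)$. For small $\delta$,

$$|G(x)-G(\varphi(\theta))-Ad|\le\tfrac c2|d|.\tag{8}$$

Let $Y=g(Z_\delta)\setminus P$. Suppose that $d$ and $d'$ are displacements of the same $y\in Y$, with parameters $\theta\le\theta'$. Both are nonzero, because $\varphi$ is feasible. By (8), $A(d-d')$ lies within $\frac c2(|d|+|d'|)$ of the nonnegative vector $G(\varphi(\theta'))-G(\varphi(\theta))$. By (1),

$$|d-d'|\le\tfrac12(|d|+|d'|),$$

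and hence $d\cdot d'>0$.

Choose one displacement $d(y)$ for each $y\in Y$. The parameters $(\theta,v)$ range over a compact set. So $d(y)$ has positive inner product with all displacements of all points of $Y$ near $y$. A partition of unity now gives a continuous map $\Theta:Y\to W$ such that $\Theta(y)\cdot d>0$ for every displacement $d$ of $y$.

In particular, $\Theta$ has no zero, and $\Theta(g(v))\cdot v>0$ on $S_\delta$. If $F:B_\delta\to Y$ extended $g|S_\delta$, the map $-\Theta\circ F$ would contradict (B). Q.E.D.

For $g$ of class $C^1$, put $N(x)=\{\lambda g_x(x):\lambda\ge0\}$. *Cone-continuity* [4] means that every limit of vectors in $N(x_k)$, with $x_k\to0$, belongs to $N(0)$.

**Corollary 6.** *For $C^1$ constraints, cone-continuity implies (LQ).*

*Proof:* Let $\xi\in K\setminus\{0\}$ and $K(x)=\{d:g_x(x)d\ge0\}$. The projection of $\xi$ onto $K(x)$ is $\xi+\nu(x)$, where $\nu(x)\in N(x)$ and $|\nu(x)|^2=-\xi\cdot\nu(x)$. The vectors $\nu(x)$ are bounded. Every limit point $\nu$ as $x\to0$ lies in $N(0)$, so $\xi\cdot\nu\ge0$ and therefore $\nu=0$.

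Choose a continuous function $\omega$ with $\omega(0)=0$ and $|\nu(x)|\le\omega(|x|)$. Near $0$, the sets

$$Q(x)=\{d\in K(x):|d-\xi|\le\omega(|x|)\}$$

are nonempty, convex and uniformly bounded, and $Q$ has a closed graph. Under these conditions the inclusion $\varphi'\in Q(\varphi)$, $\varphi(0)=0$, has a local Lipschitz solution ([6], Chapter 2). It satisfies $\varphi(\theta)=\theta\xi+o(\theta)$, and $(g\circ\varphi)'\ge0$ almost everywhere. Apply Theorem 5. Q.E.D.

**Corollary 7.** *A real-analytic $g$ is Lagrange regular if and only if it satisfies (LQ).*

*Proof:* Sufficiency is Theorem 1. If $g$ is Lagrange regular, the theorem of Gould and Tolle [11] says that $K$ is the closed convex hull of the tangent directions. Let $\xi\ne0$ be a tangent direction.

The point $(0,\xi)$ lies in the closure of the semianalytic set $\{(t,z):t>0,\ g(tz)\ge0\}$. By the curve selection lemma [17], there is an analytic curve $(t(s),z(s))$ that starts at this point and lies in the set for small $s>0$. Near $s=0$, the function $t$ is strictly increasing. Each function $g^j(t(s)z(s))$ is analytic, nonnegative and zero at $0$, so it is nondecreasing for small $s\ge0$. Reparametrize the path $t(s)z(s)$ by $\theta=t(s)$ and apply Theorem 5. Q.E.D.

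**Remark.** The necessity assertions of Theorems 2 and 3 concern the classes stated there; they are not claimed for the smaller class of $C^1$ constraints.

In the other direction, the tangent directions that these theorems provide need not come from continuous feasible paths, even for $C^\infty$ constraints. Let

$$q(u,v)=\exp\Big(-\frac1{u^2}-\frac1{\sin^2(1/u)}\Big)\Big(v-u^3\sin\frac1{\sin(1/u)}\Big),$$

with $q=0$ where the formula is undefined. The exponential factor makes $q$ a $C^\infty$ function. Take

$$g=(v+u^2,\ -v+u^2,\ q,\ -q).$$

For $|u|<1$, the set of violated constraints is contained in $\{1,3\}$ or in $\{2,4\}$. The two points of $S_1$ are sent into different components of this table, so $g$ is Lagrange regular by Corollary 1.

A continuous feasible path with a nonzero direction would have to reach one of the lines $u=\pm1/(k\pi)$. On approaching that line for the first time, its $v$-coordinate would oscillate without a limit. So there is no such path, and this system fails the Constraint Qualification of [5].
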